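# Implicit Tries: Dynamic String Dictionaries with No Per-Key Metadata

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present the ***implicit trie***, a deterministic dynamic dictionary for read-only strings on the word RAM. It consists of an array holding the $n$ pointers to the strings, in a suitable order, and $O(1)$ further words in total. Prefix search, predecessor and successor queries, insertion and deletion take $O(\ell/\alpha+\log n)$ time in the worst case. Here $\ell$ is the length of the longest prefix that the argument shares with a stored string, and $\alpha$ characters fit in a word. The zip-trie of Eppstein, Gila, Goodrich and Kitagawa attains this time with high probability, using two child pointers and $O(\log\log n+\log\log\frac k\alpha)$ bits of metadata for each string of length at most $k$. We remove the metadata, the child pointers and the randomness. To our knowledge, $O(k+\log n)$ search time with $O(1)$ extra words was previously known only for static sets. With one more pointer per key, we can also list $m$ matching keys in $O(m)$ additional time.

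## 1 Introduction

A ***string dictionary*** keeps a changing set of strings in lexicographic order. Ordinary search trees do this poorly, because each of their $\Theta(\log n)$ comparisons may read a whole string of length $k$. Tries avoid the repeated reading, and so do search trees that record longest common prefix (LCP) lengths [1, 14]. The price is a few words of pointers and lengths for every key.

Eppstein, Gila, Goodrich and Kitagawa [8] recently lowered this price. Their ***zip-trie*** is a randomized binary search tree that stores rounded LCP lengths. Apart from its child pointers, a node needs only $O(\log\log n+\log\log\frac k\alpha)$ bits. Operations take $O(\ell/\alpha+\log n)$ time with high probability [8, Theorem 4.1]. A bound of this kind, which depends on the matched length $\ell$ instead of $k$, is called ***LCP-aware***.

The limit of such savings is an ***implicit*** structure, which stores only a permutation of the keys and $O(1)$ words. Sorted order does not suffice, since a sorted array of strings cannot be searched in $O(k+\log n)$ character comparisons in the worst case [2]. Franceschini and Grossi [12] found another order that can, but it is static. They also gave a dynamic implicit dictionary with $O(\log n)$ key comparisons per operation [9], but on strings it pays for each comparison in full.

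**Our Results.** We show that the zip-trie's time bound can be met implicitly, deterministically and in the worst case (Theorem 4.1). The strings may have any lengths, and no bound on $n$ is needed in advance.

| Structure | Search | Update | Space besides the keys |
|---|---|---|---|
| Trees with exact LCPs [1, 14] | $O(k/\alpha+\log n)$ | same | $O(n)$ words |
| Zip-trie [8] | $O(\ell/\alpha+\log n)$ w.h.p. | same | $2n$ pointers and $O(n(\log\log n+\log\log\frac k\alpha))$ bits |
| Static implicit array [12] | $O(k/\alpha+\log n)$ | none | $O(1)$ words |
| Implicit dictionary [9] | $O(\lceil k/\alpha\rceil\log n)$ | same | $O(1)$ words |
| **Implicit trie** | $O(\ell/\alpha+\log n)$ | same | $O(1)$ words |

With $\alpha=1$ the result holds over any ordered alphabet and only compares characters. In that model its time is optimal [15].

An implicit structure hides its pointers in the order of its keys. For strings this raises three difficulties.

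1. Reading a hidden bit means comparing two stored strings, which may share far more than $\ell$ characters. We divide the keys into levels, so that an operation touches only keys that it can afford to tell apart (Section 4).
2. Even within a level, a search can afford only $O(1)$ full comparisons, yet it must read $\Theta(\log n)$ scattered bits. We store these bits in pairs of keys that all differ at one known place (Section 6).
3. Deleting a key can invalidate $\Theta(\log n)$ hidden LCP lengths, which is too many to rewrite. We give a search whose LCP data survive deletions (Section 2).

The result is asymptotic. Unlike zip-tries, implicit tries are not simple, and their searches rearrange the array. We obtain the enumeration bounds of [8] only with one extra pointer per key (Corollary 4.2), and we do not treat parallel algorithms.

**Related Work.** We reuse several established techniques and credit each where it appears. Appendix A compares our construction with the closest earlier ones.

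## 2 Bookend Search with Deletable Pivots

In this section, keys are ***vectors*** of $L$ coordinates, ordered lexicographically. Comparing one coordinate of two vectors takes unit time. We write $\operatorname{lcp}$ for the length of the longest common prefix. A vector that lies between two others begins with their common prefix.

**A Review of Bookend Searching.** The ***bookends*** of a node in a binary search tree are its largest smaller ancestor and its smallest larger ancestor. If each node knows its LCP length with both bookends, then a tree of height $h$ can be searched in $O(h+L)$ time [8, 14, 18]. If a key is deleted and its successor takes its place, however, the stored lengths can change along two whole paths.

**Our Search Method.** We attach the lengths to intervals instead of keys. A ***pivot*** $p$ has the following parts.

- Its ***span*** is an interval $[lo_p,hi_p]$ of vectors, with $lo_p<hi_p$. The endpoints need not be available any more.
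- Its ***stem*** $u_p$ is the longest common prefix of $lo_p$ and $hi_p$. It has length $\delta_p<L$.
- Its ***head*** $s_p$ is an available key in the span.
- Its ***tie bit*** $t_p$ is 1 if $s_p[\delta_p+1]>lo_p[\delta_p+1]$, and 0 otherwise.

If the head is replaced by a larger key in the span, the stem does not change. The tie bit becomes 1 if the two heads differ at coordinate $\delta_p+1$, and otherwise keeps its value.

**Lemma 2.1.** *Consider a binary search tree of height $h$ on pivots with disjoint spans. Suppose that at a pivot $p$ we can, in constant time, fetch $s_p$ and $t_p$, compare an integer with $\delta_p$, and compare an integer with $\operatorname{lcp}(u_p,u_y)$ for either bookend $y$. Then, given a vector $x$, we can find in $O(h+L)$ time consecutive pivots $p,p'$ with $lo_p<x<hi_{p'}$. At either end of the order, one pivot and its inequality are absent.*

*Proof.* We keep an integer $d$, initially 0. When $d>0$ we also keep a bookend $y$ of the current node, with $\operatorname{lcp}(x,u_y)\ge d$. At a pivot $p$ there are two cases.

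(a) If $d>0$ and $\operatorname{lcp}(u_p,u_y)<d$, turn toward $y$. It remains a bookend.

(b) Otherwise $\operatorname{lcp}(x,u_p)\ge d$. Set $y=p$, and increment $d$ while $d<\delta_p$ and $x[d+1]=s_p[d+1]$. Turn left if $x[d+1]<s_p[d+1]$, and right if $x[d+1]>s_p[d+1]$. If they are equal, turn right exactly when $t_p=1$.

Since $d$ never decreases, the time is $O(h+L)$. We claim that a right turn implies $x>lo_p$ and a left turn implies $x<hi_p$. The two final bookends are then the required pivots.

In case (b) the claim is immediate unless the coordinates are equal, in which case $d=\delta_p$. If $t_p=1$, then $x[d+1]>lo_p[d+1]$. If $t_p=0$, then $x[d+1]=lo_p[d+1]<hi_p[d+1]$.

In case (a), suppose that $y$ lies to the right of $p$; the other side is symmetric. The vectors $x$ and $lo_y$ agree on their first $d$ coordinates. If $lo_p$ also agreed with them there, so would $hi_p$, which lies between $lo_p$ and $lo_y$. That would give $\operatorname{lcp}(u_p,u_y)\ge d$. Hence the inequality $lo_p<lo_y$ is decided within the first $d$ coordinates, and $lo_p<x$. ∎

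## 3 A Review of the Implicit Model and Its Tools

We use a word RAM with $w$-bit words and the usual arithmetic, including a most-significant-bit operation. The number of strings and their lengths are below $2^w$. In time bounds, $\log n$ means $\log_2(n+2)$.

Strings are read-only and are given by pointers, called ***handles***. A handle may be copied, and may be used to read its string and the string's length. We never use the bits of a handle, and we never read a string after it has been deleted. A dictionary is ***implicit*** if its $n$ handles occupy the first $n$ cells of an array and it uses $O(1)$ other words, including working space.

The $j$th ***symbol*** of a string consists of its characters $(j-1)\alpha+1,\dots,j\alpha$. At the end of the string a symbol may be short, and beyond the end it is empty. Two symbols can be compared in constant time, and the order of symbol sequences agrees with the order of strings.

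We need four known facts. The first is folklore.

**Fact 3.1.** *A vector $x$ can be located in a sorted list of $m$ vectors in $O(m+L)$ time.*

*Proof.* Keep a sublist whose members agree with $x$ on $d$ coordinates. Drop its first member if that is smaller than $x$ at coordinate $d+1$. Otherwise drop its last member if that is larger there. If neither applies, all members agree with $x$ there, so increment $d$. ∎

In a list $s_1<\dots<s_m$, the $t$th ***nested pair*** is $(s_t,s_{m+1-t})$, for $t\le m/2$. It encodes 1 if its two keys have been swapped, and 0 otherwise. Encoding by swaps is due to Munro [19], and nesting the pairs is due to Franceschini and Grossi [12].

**Fact 3.2.** *The first $r$ nested pairs can be decoded in $O(r+L)$ time.*

*Proof.* The LCP length of pair $t$ is nondecreasing in $t$, so each comparison resumes at the coordinate where the previous one stopped. ∎

**Fact 3.3** (Willard [23]; see also [4]). *There is a deterministic algorithm that keeps increasing integer labels in $[1,O(M)]$ on a list of at most $M$ items, under insertions and deletions at given places. Each update, including its relabelings, takes $\log^{O(1)}M$ time in the worst case. The space and the initialization time are $M\log^{O(1)}M$.*

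**Fact 3.4** ([7, 16]). *Suppose that $M$ counters start at zero and receive at most $R$ increments in total per round. At the end of each round, a counter that was largest at its start is reset to zero, possibly along with others. Then no counter ever exceeds $R(H_M+2)$, where $H_M$ is the harmonic number.*

*Proof.* Let $A_j$ and $A'_j$ be the averages of the $j$ largest counters before and after a round. Then $A'_M\le((M-1)A_M+R)/M$, and $A'_j\le A_{j+1}+R/j$ for $j<M$. By induction, $A_j\le R(1+H_{M-1}-H_{j-1})$. Within a round, a counter gains at most $R$ more. ∎

## 4 Implicit Tries

In this section we state the main theorem and reduce it to the case of vectors. We first divide the strings into levels, then describe the operations, and finally pack all levels into one array. A ***prefix search*** for $x$ returns the first key that begins with $x$, if there is one.

**Theorem 4.1.** *There is a deterministic implicit dictionary for read-only strings on the word RAM that performs membership, prefix search, predecessor, successor, insertion and deletion for a string $x$ in $O(\ell/\alpha+\log n)$ worst-case time. Here $n$ is the current number of keys, and $\ell$ is the length of the longest common prefix of $x$ with any key stored before the operation. For $\alpha=1$, the alphabet may be any ordered set with constant-time comparisons.*

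**Corollary 4.2.** *If each key also has one writable pointer field, then the $m$ keys with prefix $x$ can be listed in $O(\ell/\alpha+\log n+m)$ time. The $m$ keys in a range can be listed in $O((\ell_1+\ell_2)/\alpha+\log n+m)$ time, where $\ell_1,\ell_2$ are the values of $\ell$ for its endpoints.*

*Proof.* Link the keys in sorted order, which costs one predecessor query per update. Two searches find where to start and where to stop. For a prefix, the second search is for $x$ followed by a character larger than all others. ∎

Counting the array cell, this variant has two pointers per key, as a zip-trie does, and it has no metadata.

The theorem rests on the following result, which we prove in Sections 5 and 6.

**Theorem 4.3.** *There is a constant $L_0$ such that, for $L_0\le L=O(w)$, a set of $n\le2^L$ distinct vectors with $L$ coordinates can be kept in $n$ array cells and $O(L)$ further bits. Membership, predecessor, successor, minimum, insertion and deletion are deterministic, take $O(L)$ worst-case time, and use $O(1)$ working words.*

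### Levels and Shelves

Take $L_0$ to be a power of two, and let $W$ be the least power of two that is at least $\max(w,L_0)$. There is a ***level*** for each $i\ge\log_2L_0$. On level $i$ we look only at the first $2^i$ symbols of a string. We group them into a vector of $L_i=\min(2^i,W)$ coordinates, so that $O(L_i)$ coordinate comparisons take $O(2^i)$ time.

Let $f(n)$ be the least level $i$ with $n\le2^{2^i}$. Then $2^{f(n)}=O(\log n)$, and $n\le2^{L_i}$ for every $i\ge f(n)$.

Strings with the same first $2^i$ symbols form an ***$i$-class***, which is an interval of the lexicographic order. A key is ***$i$-extreme*** if it is the smallest or the largest key in its $i$-class. It is then extreme on the same side at every higher level.

Each level has four sets, called ***shelves***. A shelf is either *left* or *right*, and either *regular* or *provisional*. Every key is on exactly one shelf, subject to three invariants.

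- **(I1)** A key on a left shelf of level $i$ is the smallest key in its $i$-class. A key on a right shelf is the largest.
- **(I2)** A key on a regular shelf of level $i$ is not $(i-1)$-extreme.
- **(I3)** The provisional shelves above level $f(n)+1$ are empty.

To ***place*** a key, we find the least $j\ge f(n)$ for which it is $j$-extreme, and put it on level $j$, on a side allowed by (I1). We use the provisional shelf if $j=f(n)$, and the regular one otherwise. Thus a shelf of level $j$ never has more than $2^{L_j}$ keys.

Let $S_i$ be the set of keys on levels at most $i$. By (I1), all of them are $i$-extreme. If $i\ge f(n)+1$, then (I2) and (I3) show that $S_i$ contains every $i$-extreme key.

By (I1), the keys on one shelf are distinct as vectors. The next lemma is proved at the end of this section.

**Lemma 4.4.** *All shelves can be stored together implicitly, so that each operation of Theorem 4.3 takes $O(2^i)$ time on a shelf of level $i$.*

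### Search and Update Operations

The ***$i$-neighborhood*** of a string $y$ consists of the keys of $S_i$ in the $i$-class of $y$, together with the nearest key of $S_i$ on each side of that class. It has at most four members.

**Lemma 4.5.** *The $i$-neighborhoods of $y$ for all $i\le I$ can be computed one after another, each in sorted order, in $O(2^I)$ total time.*

*Proof.* Search the four shelves of level $i$ for the vector of $y$, its predecessor and its successor. The $i$-neighborhood is contained in these results together with the $(i-1)$-neighborhood. Sort these $O(1)$ candidates by their first $2^i$ symbols, and compare them with $y$ in the same way.

If two candidates tie, they are the two extremes of one $i$-class. By (I1), the smaller came from a left shelf and the larger from a right shelf. So ties are resolved without reading further, and level $i$ costs $O(2^i)$ time. ∎

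*Proof of Theorem 4.1.* Compute the neighborhoods of $x$ level by level. Stop at the first $I\ge f(n)+1$ for which the $I$-class of $x$ contains no key of $S_I$, or the $2^I$th symbol of $x$ is empty. If we pass a level $i\ge f(n)+1$ without stopping, then $\ell>(2^i-1)\alpha$. Hence
$$2^I=O(\ell/\alpha+\log n).$$

When we stop, no key other than $x$ lies in the $I$-class of $x$. So the predecessor $x^-$ and the successor $x^+$ are $I$-extreme, and they belong to the $I$-neighborhood. So does $x$, if it is present. This answers membership, predecessor and successor queries. For a prefix search, we compare $x$ with the least key that is at least $x$, in $O(\ell/\alpha+1)$ time.

Now consider an insertion or a deletion of $x$. Whether a key is extreme depends only on its two neighbors in sorted order. Thus (I1) and (I2) can be affected only for $x^-$, $x$ and $x^+$. Each of these that is present is $I$-extreme both before and after the update.

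Before changing anything, compute the $I$-neighborhood of $x^-$. For $j\le I$, the smallest key in the $j$-class of $x^-$ belongs to $S_I$. So $x^-$ is that smallest key exactly when it has no predecessor in $S_I$ within the class. Whether $x^-$ will be the largest key in the class is decided by comparing it with its new successor. Both tests read at most $2^I$ symbols and settle all $j\le I$ at once. We treat $x^+$ symmetrically, and we compare $x$ with $x^-$ and $x^+$.

We now take these keys off their shelves and place the ones that remain in the set. Only levels up to $I$ are involved, so the time is $O(2^I)$.

To preserve (I3), after each update we take two provisional keys from level $f(n)+1$, or as many as there are, and place them again. Their $(f(n)+1)$-neighborhoods determine their new shelves, as above, in $O(\log n)$ time. Provisional keys enter level $i$ only while $f(n)=i$. When $f(n)$ falls to $i-1$, there are $\nu=2^{2^{i-1}}$ keys in all. It takes at least $\nu-\sqrt\nu\ge\nu/2$ updates for $f(n)$ to fall to $i-2$, and by then the provisional shelves of level $i$ are empty. ∎

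### Sharing One Array

When a shelf grows, other shelves must make room. The next lemma allows any array-based structure to be moved.

**Lemma 4.6.** *A virtual array of length $m$ can be kept in the physical cells $a,\dots,a+m-1$, in an order that depends only on $a$ and $m$, with constant-time access. Appending a cell, removing the last cell, and changing $a$ by one each take $O(\log m)$ time.*

*Proof.* For a virtual index $v\in[0,m)$ and $t\ge0$, define
$$\pi_t(v)=a+2^t\lfloor v/2^t\rfloor+\big((v-a)\bmod2^t\big),\qquad\theta_t(v)=(v\ \mathrm{OR}\ 2^t)+2^{t+1}.$$
We have $v+2^{t+1}\le\theta_t(v)\le v+3\cdot2^t$, so $\theta_t(v)$ increases strictly with $t$. Let $\tau(v)$ be the least $t$ with $\theta_t(v)>m$, and store $v$ at $\pi_{\tau(v)}(v)$. If $\tau(v)=t$, then
$$2^t\le m-v<3\cdot2^t.\tag{1}$$
So $\tau(v)$ is one of two values given by the most significant bit of $m-v$, and access takes constant time.

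Suppose that $v$ and $v'$ differ only in the bit of value $2^t$. Then $\theta_t(v)=\theta_t(v')$. Moreover, $\pi_t$ and $\pi_{t+1}$ send $\{v,v'\}$ to the same two cells. These are the cells congruent to $v$ modulo $2^t$ in the window of length $2^{t+1}$ that starts at $a+2^{t+1}\lfloor v/2^{t+1}\rfloor$.

When $m$ grows to $m+1$, the new index has $\tau=0$ and goes to cell $a+m$. For each $t$, at most one such pair $\{v,v'\}$ has $\theta_t=m+1$. Both of its members pass from $\tau=t$ to $\tau=t+1$, so they either stay where they are or swap. Nothing else moves. By induction the layout is a bijection, and appending takes $O(\log m)$ swaps. Removal is the reverse.

When $a$ grows by one, an index $v$ with $\tau(v)=t$ moves only if $v\equiv a\pmod{2^t}$, and then it moves $2^t$ cells to the right. By (1), at most two indices move for each $t$. All moves go to the right, so they form a single path from cell $a$ to cell $a+m$.

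To follow this path we must find the index $v$ stored in a given cell $a+r$. If $\tau(v)=t$, then $\lfloor r/2^t\rfloor=\lfloor v/2^t\rfloor$, so (1) gives $m-r<2^{t+2}$. For $t\ge1$ we also have $m\ge\theta_{t-1}(v)>r+2^{t-1}$. This leaves $O(1)$ choices for $t$. Each determines a candidate for $v$, which we can check. Decreasing $a$ is the reverse. ∎

*Proof of Lemma 4.4.* The shelves occupy consecutive segments of the array, with the lowest level at the right end. The values $\min(m,32)$, for all shelf sizes $m$, are kept in a table. Only $O(w)$ levels can be nonempty, so the table takes $O(1)$ words.

A shelf of level $i$ with $m$ keys consists of a ***body*** followed by a ***header***. The header holds any $r=\min(m,g_i)$ of the keys, where $g_i=\Theta(L_i)$. The body holds the others in the structure of Theorem 4.3, laid out by Lemma 4.6.

The header keys $s_1<\dots<s_r$ are stored from the right end in the order $s_1,s_r,s_2,s_{r-1},\dots$. Their nested pairs can therefore be read without knowing $r$. If $m\ge32$, the pairs encode $m$ in a self-delimiting code of $2\lfloor\log_2m\rfloor+1\le\lfloor m/2\rfloor$ bits. If $m>g_i$, they also encode the body's $O(L_i)$ extra bits. We choose $g_i$ large enough for both. By Facts 3.1 and 3.2, a header can be decoded, searched, edited and encoded again in $O(2^i)$ time.

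To find a shelf of level $i$, we read the shelf sizes from the right end of the array, in $\sum_{j\le i}O(2^j)=O(2^i)$ time. A query consults both the header and the body. A new key joins the header if there is room, and the body otherwise. A key deleted from the header is replaced by the body's minimum, if the body is nonempty.

When the size of a shelf changes, every shelf to its right moves by one cell. Finding and moving a shelf of level $j$ takes $O(2^j)$ time, by Lemma 4.6. These costs again sum to $O(2^i)$. Higher levels are not touched. ∎

## 5 Vectors on a Run Machine

In this section we build the vector dictionary on an abstract machine that has explicit memory. Section 6 hides this memory in the order of the keys. From now on, $n$ is the number of vectors and $L$ is sufficiently large.

A ***run machine*** has a parameter $\beta$ with $L\le\beta\le L^2$. It has $O(1)$ registers, each holding a handle or $O(L)$ bits. It also has three arrays: one of $L$-bit ***words***, one of one-bit ***flags***, and one of ***runs***. A run is a sorted list of keys and is initially empty. Each key is in one run. A nonempty run is ***short*** if it has fewer than $\beta$ keys, and ***long*** otherwise.

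There are two kinds of instructions.

- A ***cheap*** instruction does register arithmetic, compares one coordinate of two vectors, reads a flag, or fetches the smallest key of a nonempty run.
- An ***expensive*** instruction reads or writes a word, writes a flag, or works on runs. It may get a run's length, fetch a key by rank, find the rank of a vector, or insert or delete a key. It may also move any number of the smallest keys of one run to the end of another, provided that the result is sorted. Thus runs can be split, joined and moved to other indices.

A ***step*** consists of $O(L)$ cheap and $O(1)$ expensive instructions. A program is ***$c_0$-frugal*** if it keeps no handle in a register between operations, and the following hold at all times.

1. Every run has at most $3\beta$ keys, and at most $c_0$ runs are short.
2. Nonempty runs and words in use have indices below $c_0(n/\beta+1)$.
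3. Flags in use have indices below $\lfloor n/L^4\rfloor$.

**Lemma 5.1.** *For an absolute constant $c_0$, there is a $c_0$-frugal program that performs each operation of Theorem 4.3 in $O(1)$ steps.*

We first build a structure of fixed capacity $N=O(2^L)$. Let $B=L^{c+6}$, where the absolute constant $c$ is fixed below.

### Bins

A ***bin*** stores up to $32B$ keys as a sorted sequence of runs. Each run has between $\beta$ and $2\beta$ keys, except that a bin's only run may be short. A bin owns a range of $O(B/\beta)$ run indices and words, managed by free lists. Addresses within these ranges have $O(\log L)$ bits.

The runs are the leaves of a $(\phi,2\phi)$-tree, where $\phi=\lceil\sqrt L\rceil$. For each child, an internal node stores the local addresses of that child and of its leftmost run. A node therefore fits in one word, and the tree has constant height.

At each node, a search applies Fact 3.1 to the smallest keys of these runs, using cheap instructions. An update edits one run. It joins a short run to a neighbor, halves a run with more than $2\beta$ keys, and rebalances the tree in the usual way. So every dictionary operation on a bin takes $O(1)$ steps. So does a ***transfer***, which moves the first run of one bin to the end of the preceding bin.

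If $N<B$, the whole structure is a single bin, with $O(N/\beta+1)$ run indices and words. Assume now that $N\ge B$.

### Cores and Gaps

The keys are divided among a doubly linked list of bins, in sorted order. The bins come from a pool of $M=O(N/B)$ bins, and $M\le2^L$. Each bin is a ***core*** or a ***gap***. The first and last bins are gaps, and no two cores are adjacent.

A new key enters a core only if it lies between that core's minimum and maximum. Otherwise it enters a gap in which it fits. Hence *the range of a core can only shrink.*

Cores serve as the pivots of Section 2. To ***record the span*** of a core, we take its current minimum and maximum as $lo$ and $hi$, store their LCP length $\delta$, and clear the tie bit. The head is always the core's current minimum. It stays in the span, and we update the tie bit whenever it is deleted. The stem can be read from the head, so the LCP length of two stems can be computed at any time in $O(1)$ steps.

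### The Directory

The ***directory*** is a search tree on the pivots that needs no pointers. Fact 3.3 gives the pivots labels $\lambda_1<\lambda_2<\cdots$ in $[1,2^h)$, where $2^h=O(M)$. Set $\lambda_0=0$. Number the nodes of a complete binary tree $1,\dots,2^h-1$ in symmetric order. The $i$th pivot ***occupies*** the unique highest node $z_i$ in the interval $(\lambda_{i-1},\lambda_i]$.

**Lemma 5.2.** *If both subtrees of a node $z$ contain occupied nodes, then $z$ is occupied.*

*Proof.* Some occupied node exceeds $z$, so $z$ lies in one of the intervals $J=(\lambda_{i-1},\lambda_i]$. If $z\ne z_i$, then $z_i$ is higher than $z$ and lies outside its subtree. So $J$ contains one whole child subtree of $z$. But $z_i$ is the only occupied node in $J$. ∎

Each node has $O(L)$ flags at a fixed address. They tell whether the node is occupied and whether its subtree contains an occupied node. For an occupant $p$, they also give $t_p$, $\delta_p$, and the LCP lengths of $u_p$ with the stems of its two bookends, taken among the occupied ancestors. The numbers are written in unary, so comparing one with a given integer takes $O(1)$ flag reads.

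Each node also has a pointer to its occupant's bin, and a reserved run index. The core's first run is kept at this index, so the head can be fetched cheaply. To operate on the core, we move this run back to its bin, perform the operation, and move the first run out again.

By Lemma 5.2, a search that reaches an unoccupied node has at most one nonempty subtree to enter. So Lemma 2.1 applies, and in $O(1)$ steps we find consecutive pivots with $lo_p<x<hi_{p'}$. We will maintain the following property.

- **(D)** The pivots in the directory have disjoint spans, and every stretch of consecutive bins that are not in the directory has length $O(1)$.

By (D), $x$ is larger than every key of the pivot before $p$, and smaller than every key of the pivot after $p'$. Searching $O(1)$ bins therefore completes any query, and finds the bin to be changed by an update.

**Lemma 5.3.** *A pivot can be added to or removed from the directory in $L^{O(1)}$ steps. These steps may be interleaved with dictionary operations, provided that no core becomes empty. During the process, at most one other pivot is missing from the directory at any time.*

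*Proof.* First consider inserting or deleting one label without changing the others. This splits one interval, merges two, or adds or removes the last one. So at most two nodes change their occupant. The flags that change belong to these nodes, to their ancestors, and to the nodes that have one of them as a bookend before or after the change. Nodes of the last kind lie on the right spine of a changed node's left subtree, or on the left spine of its right subtree. This makes $O(h)$ nodes in all. Apart from tie bits, their new flags depend only on labels and stems, which dictionary operations do not alter.

To make the change atomic, give each flag other than a tie bit a shadow copy and a mark. Write the new values into the shadows and mark them. Then, in one step, set a register that directs searches to the marked shadows. In the same step, move the first runs of the affected pivots and write their tie bits and bin pointers. Afterward, copy the shadows back, clear the marks, and reset the register.

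To add or remove a pivot, run the algorithm of Fact 3.3 on the machine's words and collect its $L^{O(1)}$ relabelings. Carry out each one as a deletion followed by an insertion. Do the decreasing labels from left to right, and then the increasing labels from right to left, so that the labels stay in order throughout. A departing pivot is deleted before the relabelings, and a new pivot is inserted after them. ∎

Fix $c$ so that these procedures take at most $L^c$ steps, and so that the directory needs at most $ML^c$ words and initialization steps. This choice does not depend on $B$, because $M\le2^L$.

### Rebalancing

Each bin counts the updates it has received since it was last rebuilt. We group the bins by count and keep the groups in a sorted linked list. An increment, a reset, or finding a largest count then takes $O(1)$ steps.

Time is divided into ***rounds*** of $R=\lfloor B/(10(L+3))\rfloor$ updates. Initially there is one empty gap. Between rounds, gaps and cores alternate. Each round performs the following job, a constant number of steps after each update.

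1. Choose a bin with the largest count. If it is the only bin, call it $G$. Otherwise take a core that is either this bin or adjacent to it. Remove that core from the directory and declare it a gap. By transfers, merge it and its two neighbors into one gap $G$.
2. While $G$ has more than $9B$ keys, create two new gaps in front of it, one after the other. Fill each by transfers from $G$ until it has at least $2B$ keys.
3. Declare the second bin of each new pair a core. Then renew each of the at most two old cores next to the rebuilt stretch: remove it from the directory, record its span, and add it again. Finally, record the spans of the new cores and add them to the directory.

At the end of the round, the counts of the bins involved in steps 1 and 2 are reset.

**Lemma 5.4.** *Every job finishes within its round, every core always has at least $0.9B$ keys, and (D) always holds. At most $O(N/B)$ bins are in use, each with at most $32B$ keys.*

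*Proof.* We use induction over the rounds, with the added claim that a rebuilt bin ends its round with at most $10B$ keys, and with at least $B$ keys unless it is the only bin. By Fact 3.4, no count exceeds $R(L+3)\le B/10$. So until a bin is next rebuilt, it has at most $10.1B$ keys, and at least $0.9B$ unless it is the only bin.

Hence $G$ has at most $30.3B+R$ keys. Step 2 creates $O(1)$ bins, and each keeps between $2B-R$ and $2B+2\beta+R$ keys once it has been filled. At the end of the round, $G$ has at most $9B+R$ keys. If step 2 created bins, then $G$ has at least $5B-4\beta-R$ keys. Otherwise it has at least $2.7B-R$ keys or is the only bin. This proves the added claim and the size bounds.

The job makes $O(B/\beta)$ transfers and $O(1)$ directory changes. It takes $O(B/\beta+L^c)=O(R)$ steps, because $\beta\ge L$. So a constant number of steps per update suffices.

A job involves $O(1)$ bins, which gives the second part of (D). For the first part, a renewed span lies inside the old one. From the start of step 3, the new cores and the two old ones have disjoint ranges that can only shrink. Their spans are all recorded after that moment, so they are disjoint. ∎

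### Resizing

*Proof of Lemma 5.1.* The structure of capacity $N$ uses $O(N/\beta+1)$ run indices and words, and it can be initialized in that many steps. It has $O(1)$ short runs, since only $O(1)$ bins are small at any time. It uses no flags if $N<B$, and $O(NL/B)=O(N/L^5)$ flags otherwise. None of these constants depends on $\beta$.

We keep $N=O(n+1)$ by global rebuilding [21], starting from $N=64$. If $n>N/2$, we start a structure of capacity $2N$. If $n<N/8$ and $N>64$, we start one of capacity $N/2$. During the next $N/32$ updates we initialize the new structure and then move the keys into it, at $O(1)$ steps per update. Once it is initialized, it receives all insertions, and queries and deletions consult both structures. When the move is complete, $n$ lies within the thresholds of the new structure.

One structure uses even indices and the other uses odd indices. All three frugality conditions follow. ∎

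## 6 Simulating the Run Machine in Place

In this section we prove the following lemma. Together with Lemma 5.1, it gives Theorem 4.3.

**Lemma 6.1.** *For every $c_0$ there is a $\beta=\Theta(L)$ such that a $c_0$-frugal program can be simulated in $n$ array cells and $O(1)$ registers. A cheap instruction takes $O(1)$ time and an expensive instruction takes $O(L)$ time, in the worst case.*

We choose large constants $C_1$, $C_2$, $C_3$ and $L_0$, in that order. Let $q$ be the least even integer with $q^3\ge C_1L$. Put $b=q^3$ and $\beta=C_2b$. Until the last paragraph of the proof, assume that $n\ge C_3\beta$.

### Layout

Consider a long run of length $m$, and write $m\bmod b=r_0+r_1q+r_2q^2$ in base $q$. Cut the run, in order, into $\lfloor m/b\rfloor-3$ ***plain pages*** of $b$ keys and three ***pieces***, of lengths
$$b+r_0,\qquad b+r_1q,\qquad b+r_2q^2.$$
Piece lengths lie in $[b,2b)$ and take at most $3q$ values.

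As in Munro's dictionary [19], pieces of equal length are stored together. We concatenate them, in any order, into a ***chain***. A chain is cut into ***mixed pages*** of $b$ keys and a ***stub*** of fewer than $b$ keys. A stub is cut into ***blocks*** of $q^2$ keys and a ***remainder*** of fewer than $q^2$ keys. The array is arranged as
$$\text{pages}\ \mid\ \text{blocks}\ \mid\ \text{remainders}\ \mid\ \text{bench}.$$

The page positions are called ***frames*** and are numbered from 0. The blocks are in any order. The remainders are ordered by chain and have at most $3b$ keys in total. The ***bench*** holds the short runs and any runs being edited, which is $O(b)$ keys.

Registers describe the bench, the length of each stub, and the identity of each block. There are at most $3q^2$ blocks, so the tables for stubs and blocks take $O(q^2\log q)=O(L)$ bits.

The remaining bookkeeping consists of ***records*** of $O(L)$ bits, with an absolute constant.

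- A run's record gives its length and its first page. For each of its pieces, it gives the neighboring pieces in the chain, and the frame and offset at which the piece starts. Every piece starts in a mixed page, and at most one starts in each.
- A frame's record describes its page and links it to the neighboring pages of its run or chain. It also has a reverse pointer for each of the $O(1)$ pointers to the page.
- A nonempty chain's record gives its last piece and its last page. These records are kept at consecutive indices and are found through a register table of $O(q\log q)$ bits.
- Each word of the run machine is a record.

The contents of two frames can thus be exchanged in $O(b)$ time, with $O(1)$ record accesses.

### Editing Runs

**Lemma 6.2.** *A long run can be brought to the bench in sorted order, or put back from the bench, in $O(b)$ time. This touches $O(1)$ frames and $O(1)$ records.*

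*Proof.* Adjacent segments of total length $O(b)$ can be exchanged in place by three reversals. So we can move segments freely across the remainders and within the bench.

To take a page, exchange it with the page in the last frame. Exchange that frame with the last $q$ blocks, or with all the blocks if there are fewer, and update the block table. Then move the page across the remainders.

To take a stub, swap its fewer than $q$ blocks, in order, into the last block positions. Finding and swapping one block takes $O(q^2)$ time. Then move these blocks and the stub's remainder to the bench.

To take a piece, first take the stub of its chain. Exchange the piece, key by key, with the last piece of the chain, which has the same length. Each of the two meets at most three pages. Take the at most two mixed pages that the last piece meets, and cut that piece off. Fewer than $b$ keys are left over, and they are put back as the new stub.

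A page or a stub is put back by reversing its moves, so that it becomes the last frame or the last blocks. To put back a piece, take the stub of its chain, append the piece, and put back the resulting pages and stub. A run has $O(1)$ pages and pieces. ∎

### Hiding the Records and Flags

Let $P=\lfloor n/(10b)\rfloor$. For large $C_2$ and $C_3$, all run and word indices in use are below $P$. Each long run has fewer than $4b$ keys outside plain pages. So there are at least $0.9n/b$ plain pages, even while two long runs are on the bench.

A plain page is ***ordinary*** if it is not the first page of its run. Its ***type*** is the first coordinate at which its smallest and largest keys differ. The type is computed when the page is formed. Some frames below $3P$ have ***roles***.

- If run $i$ is long, frame $3i$ holds its first page.
- For $i<P$, frame $3i+1$ is a ***memory frame***. It holds an ordinary page whose nested pairs encode $b/2$ bits.
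- For $i<\lfloor n/L^4\rfloor$, frame $3i+2$ is a ***flag frame***. It holds an ordinary page of a prescribed type, and the page's outermost pair encodes flag $i$.

Three registers $j$, $j'$ and $z$ prescribe the types. Flag $i$ has type $j'$ if $i<z$, and type $j$ otherwise.

Cheap instructions now take constant time. The smallest key of run $i$ is on the bench if the run is short, and in the first cell of frame $3i$ otherwise. A flag is read by comparing the first and last cells of its frame *at one known coordinate*.

The four arrays of records are interleaved and stored, at fixed addresses, in the bits of the memory frames. They need $O(nL/b)$ bits, and $Pb/2\ge n/25$ bits are available. For large $C_1$, they fit in the first half of the memory frames. So a change in $P$ never affects a record in use. A record is initialized when its index comes into range.

An ordinary page in a frame of index at least $3P$ is ***spare***. When all roles are filled, there are at least $0.6n/b$ spare pages. We link them in one list. Those in frames of index at least $L$ are also linked in $L$ ***type lists***, one for each type. The first element and the length of type list $t$ are stored with the record of frame $t-1$, and they do not move with its page. If that frame does not exist, all type lists are empty. These lists add $O(1)$ record accesses to each page move.

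### Executing an Expensive Instruction

The records describe pages, and they are also stored in pages. One rule resolves this circularity.

*Before an instruction first reads or disturbs a memory frame or a flag frame, it decodes that frame into registers and restores the page to sorted order. For the rest of the instruction, it reads and writes that frame's bits in the registers.*

By Fact 3.2, decoding takes $O(L)$ time. It consults no record and moves no page to another frame, so it causes no further decoding.

An instruction proceeds as follows.

1. Bring the at most two runs involved to the bench. Perform the instruction, using Fact 3.1 for a rank query. An inserted key arrives in the last cell of the array, and a deleted key leaves from it. Put back the runs that are now long.
2. Update the roles to reflect the new value of $n$ and any change of $z$, described below. Now $O(1)$ frames violate their roles.
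3. Exchange each misplaced first page into its frame $3i$. Then, for each memory or flag frame with an unsuitable page, exchange that page with a spare one, taken from the proper type list in the case of a flag. Each exchange repairs a violation and creates none.
4. Encode the bits held in registers into the pages that now occupy their frames. This changes no record.

Only $O(1)$ frames and records are touched. So $O(1)$ registers suffice, and the time is $O(L)$.

### Choosing the Type

It remains to ensure that a type list is nonempty whenever we need it. We divide the expensive instructions into ***phases***, each of which starts with $z=0$.

During the first $L$ instructions of a phase, we read the lengths of the type lists, one per instruction. We set $j'$ to the type with the largest length seen. Each later instruction increments $z$, which moves one flag to a page of type $j'$. When $z$ is at least the number of flags, we set $j=j'$ and begin the next phase.

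A chosen type is in use for two phases. Let $n$ be the largest number of keys during them. If $n<L^4$, there are no flag frames. Otherwise, the two phases last $O(L+n/L^4)$ instructions, so there are always at least $n/2$ keys. At their start, some type list therefore has $\Omega(n/(bL))=\Omega(n/L^2)$ pages, by the pigeonhole principle. Each instruction changes each list by $O(1)$ pages. Hence, throughout its use, the chosen list has
$$\Omega(n/L^2)-O(L+n/L^4)=\Omega(L^2)$$
pages.

Finally, suppose that $n<C_3\beta$. Then the program uses $O(1)$ runs, $O(1)$ words and no flags. We keep all runs on the bench and all words in registers. When $n$ crosses the threshold, we convert between the two representations in $O(L)$ time by Lemma 6.2, holding all $O(1)$ records in registers meanwhile. After an upward crossing, the first phase starts with an arbitrary $j$ and ends long before $n$ reaches $L^4$. This completes the proof of Lemma 6.1, and with it the proofs of Theorems 4.3 and 4.1. ∎

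## 7 Future Work

We do not know whether the extra pointer in Corollary 4.2 is necessary. Without it, a matching key may lie on a level that the query cannot afford to decode. It is also open whether an implicit dictionary for packed strings can have a sublogarithmic additive term. Finally, our constants are large, and a metadata-free structure as simple as the zip-trie would be valuable.

## A Related Prior Work

Manber and Myers [18] used stored LCP lengths to speed up binary search. Grossi and Italiano [14] extended the idea to linked structures, and Amir et al. [1] extended it to general comparison-driven structures, using $O(n)$ extra words. The term "bookend" is from [8]. Lemma 2.1 adapts this search to intervals whose endpoints have been deleted. Dynamic z-fast tries [3] and packed compact tries [22] use hashing or integer predecessor structures, and for some parameters their additive term is below $\log n$. They store at least a constant number of words per key. We do not improve on their running times.

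Implicit dictionaries go back to Munro and Suwanda [20]. For keys that can be compared in constant time, Munro [19] obtained $O(\log^2n)$ time per operation. Franceschini and Grossi obtained $O(\log n)$, both amortized [11] and in the worst case [9]. Section 5 follows their overall plan of a density-controlled top layer above buckets of polylogarithmic size and constant height. The rule of rebuilding the most heavily updated bin comes from [7, 16].

Substructures of doubly exponential capacity appear in Frederickson's work [13]. Brodal et al. [5, 6] place several movable implicit dictionaries in one array and encode their sizes in headers of keys, as we do in Lemma 4.4. Lemma 4.6 obtains movability by address translation instead, in the spirit of the adapters of Li et al. [17].

For vectors, the closest results are Franceschini and Grossi's static search [12] and in-place sorting [10]. Both hide bits in pairs of vectors and must control the cost of decoding them. Neither supports insertions or deletions, and their bounds are stated in terms of the full length $k$.
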